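# Constant Approximation for Directed Single-Sink Buy-at-Bulk with Returning Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-sink buy-at-bulk, demands must reach a sink through capacity bought from a catalog with economies of scale. Constant approximations are known in undirected graphs, whereas in directed graphs the problem contains directed Steiner tree. We study directed graphs under the balance constraint of freight network design: capacity is provided by vehicles, and at every node as many vehicles of each type arrive as depart. Demands are splittable and may change vehicle at any node. This problem contains the asymmetric traveling salesman problem and, up to a factor of two, undirected single-sink buy-at-bulk. We give a deterministic polynomial-time algorithm whose approximation ratio is an absolute (large) constant, for any number of vehicle types. To our knowledge, no constant was known even for two types. If one of two types is exempt from the balance constraint, the problem is as hard to approximate as set cover.

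## 1 Introduction

Suppose that a carrier has to bring goods from many sites to one depot. It owns vehicles of several sizes. A larger vehicle costs more per mile but less per ton and mile, so it pays to consolidate goods on the way. This is a standard motivation for buy-at-bulk network design. Yet the undirected model misses two features of the application: travel costs need not be symmetric, and vehicles have to come back.

The following *Balanced Directed Buy-at-Bulk* problem (BDBB) has both features. The input is a strongly connected $n$-node digraph $G=(V,E)$ with lengths $c(e)\ge 0$, a sink $r$, and integer demands $d(v)\ge0$. There are $k$ *vehicle types*. Type $i$ has integer capacity $\mu_i>0$ and cost $\sigma_i>0$ per unit length, and we let $\delta_i=\sigma_i/\mu_i$. A solution specifies the integer number $y_i(e)\geq 0$ of trips of type $i$ along each arc $e$, subject to two conditions:

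- each $y_i$ is a circulation;
- the capacities $\sum_i\mu_iy_i$ support a (splittable) flow that sends $d(v)$ units from every node $v$ to $r$.

The goal is to minimize $\sum_i\sigma_i\sum_e c(e)y_i(e)$.

If the graph is undirected and the first condition is dropped, we get the classical *Single-Sink Buy-at-Bulk* problem (SSBB). It reduces to BDBB with a loss of a factor 2, by viewing a cable as two opposite trips. Guha, Meyerson, and Munagala [13] showed that SSBB admits a constant approximation. The random-sampling algorithm of Gupta, Kumar, and Roughgarden [14] was refined by Grandoni and Italiano [11], who reached ratio 24.92 through a better choice of cable types, and by Grandoni and Rothvoß [12], who reached 20.41. With a single type of very large capacity, BDBB becomes the *Asymmetric Traveling Salesman Problem* (ATSP), for which Svensson, Tarnawski, and Végh [21] found the first constant approximation.

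We prove a common generalization of these two constant-factor results: **BDBB has a deterministic polynomial-time $O(1)$ approximation, with a constant independent of $k$** (Theorem 3). The constant is large, and we do not improve the known ratios of the two special cases. Our solution uses at most one vehicle of each type. These vehicles work one after the other, each making one closed walk from the sink. So the guarantee also holds if routes must start at the depot and transfers must respect the order of time, provided that there are no deadlines or limits on route length.

Random sampling fails for BDBB. Place $M$ junctions on a directed ring, one of them being $r$. Join each junction to the next by $M$ parallel paths of length 1, each with a unit demand at its midpoint. Using every path once costs $M^2$ with vehicles of capacity and cost 1, and brings all goods to the junctions. A large vehicle of cost $M$ collects them in one lap, for another $M^2$. The sampling approach would instead mark each source with probability $1/M$ and send the large vehicle through the marked sources. With high probability some section of the ring has $\Omega(\log M/\log\log M)$ marks, and the large vehicle needs that many laps.

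Our main task is therefore to choose consolidation points, or *hubs*, in a different way. Goods should reach the hubs by a cheap circulation, and each hub should be well connected to many sources. We start from a cheapest regular digraph on the units of demand. Spectral sparsification and a local repair procedure give a family of candidate hubs with bounded overlap, such that every set with a small boundary holds a good part of both the in-neighborhood and the out-neighborhood of some candidate. By linear programming duality, this property lets us balance the vehicles exactly at a constant loss. The bounded overlap then lets us discard the candidates that receive little flow.

**Related Work.** The circulation requirement is known in transportation science as the *design-balance* constraint; see Pedersen, Crainic, and Madsen [20], and [1] for several fleets. That literature studies formulations, exact methods, and heuristics. For one vehicle type, a constant approximation for BDBB follows from ATSP by tour partitioning in the style of [15]. We know of no earlier constant for two or more types.

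Without balance, directed single-sink buy-at-bulk inherits the $\Omega(\log^{2-\epsilon}n)$ hardness of directed Steiner tree, unless NP has quasi-polynomial Las Vegas algorithms [16]. The known ratios are polynomial in polynomial time [2], and polylogarithmic in quasi-polynomial time [9] or in planar digraphs [4]. The constant for ATSP has been improved [22] and extended to uncapacitated variants such as multi-depot ATSP [5].

We reuse several ideas from the undirected setting. The type selection rule and its analysis are from [11], as is the description of the aggregation procedure of [14] as a one-way trip around a cycle. Goel and Post [10] combine independently computed rent-or-buy solutions. Gathering demand before connecting the gathering points goes back to [13,18], and our removal of expensive neighbors is a form of filtering [19].

**Preliminaries.** We replace $G$ by the complete digraph of its shortest-path distances, which does not change the problem. Flows and circulations are nonnegative, and $c(y)=\sum_ec(e)y(e)$. For a vector $x$ on nodes, $x(S)=\sum_{v\in S}x(v)$. For a circulation $y$, we write $y[S]$ for the flow leaving $S$, which equals the flow entering $S$. A *cut* is a subset of $V\setminus\{r\}$. The second condition of BDBB says that $\sum_i\mu_iy_i[S]\ge d(S)$ for every cut $S$.

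If $\sigma_j\le\sigma_i$ and $\delta_j\le\delta_i$, a trip of type $i$ can be replaced by $\lceil\mu_i/\mu_j\rceil$ trips of type $j$, at most doubling its cost. Losing a factor 2 overall, we thus assume $\sigma_1<\dots<\sigma_k$ and $\delta_1>\dots>\delta_k$. As in [11], we raise $d(r)$ so that $d(V)$ is a multiple of all the capacities. We fix an optimal solution $y_1^*,\dots,y_k^*$ of cost $OPT$, and let $OPT(s)=\sigma_sc(y^*_s)$.

For $x\in\mathbb R^V$ with $x(V)=0$, let $\|x\|$ be the minimum cost of a flow with net outflow $x$, plus the minimum cost of a flow with net outflow $-x$. This *round-trip cost* is a seminorm. If $y$ is a circulation and a flow $g\le y$ has net outflow $x$, then $y-g$ has net outflow $-x$, and so

$$\|x\|\le c(y).\tag{1}$$

A *tour* is a directed cycle through $r$, possibly consisting of $r$ alone. We use two known results as black boxes.

**Fact 1 ([21,22]).** *There are a constant $\rho\le 23$ and a deterministic polynomial-time algorithm that, given $H\subseteq V$ with $r\in H$, finds a tour $Z$ on $H$ with the following property. If $y$ is a circulation and $y[S]\ge1$ for every cut $S$ that meets $H$, then $c(Z)\le\rho\, c(y)$.*

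For $H=V$ this is the guarantee of [22] relative to the standard linear relaxation of ATSP. The general case follows by splitting off the nodes outside $H$, which in Eulerian digraphs can be done while preserving the connectivity between the other nodes [8,17].

**Fact 2 ([6, Section 4], extending [3]).** *Given a matrix $B$ with rows $B_u$, an integer $\kappa\ge1$, and $\epsilon\in(0,1/2)$, a deterministic polynomial-time algorithm finds weights $w_u\ge0$, of which $O(\kappa/\epsilon^2)$ are nonzero, such that*
$$\Big\|\sum_uw_uB_u^{\top}B_u-B^{\top}B\Big\|_2\le\epsilon\left(\|B\|_2^2+\|B\|_F^2/\kappa\right).$$

Section 2 reduces BDBB to a directed rent-or-buy problem. Section 3, which is the core of the paper, selects hubs in a regular digraph. Section 4 puts the two together.

## 2 The Algorithm

The basic operation uses one vehicle to move goods stored along one tour to prescribed places along another.

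**Lemma 1.** *Let $d',d''\ge0$ be supported on tours $Z',Z''$, and let $d'(V)=d''(V)$ be a multiple of $\mu$. A vehicle of capacity $\mu$ can change the stock of goods from $d'$ to $d''$ by a closed walk from $r$ of length at most*
$$3c(Z')+3c(Z'')+\|d'-d''\|/\mu.$$
*The arc multiplicities of the walk can be computed in polynomial time.*

*Proof.* Let $v_0=r,v_1,\dots,v_p$ be the nodes of $Z'$ in order, and let $D_j=\sum_{i\le j}d'(v_i)$, with $D_{-1}=0$. Define $a'(v_j)=\lfloor D_j/\mu\rfloor-\lfloor D_{j-1}/\mu\rfloor$, and $a'=0$ elsewhere. Consider one lap of $Z'$ in which the vehicle leaves $v_j$ with load $D_j-\mu\lfloor D_j/\mu\rfloor$. It changes the stock from $d'$ to $\mu a'$, and it ends empty.

Define $a''$ from $Z''$ and $d''$ in the same way, with ceilings in place of floors. One lap of $Z''$, with loads $\mu\lceil D_j/\mu\rceil-D_j$, changes the stock from $\mu a''$ to $d''$. All these loads lie in $[0,\mu)$. By (1) and the triangle inequality,
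$$\|a'-a''\|\le c(Z')+c(Z'')+\|d'-d''\|/\mu .$$

It remains to turn $\mu a'$ into $\mu a''$ between the two laps. Take integral minimum-cost flows with net outflows $a'-a''$ and $a''-a'$. We may assume that each uses only direct arcs from its supply nodes to its demand nodes. Together with one copy of $Z'$ and one of $Z''$, they form a connected Eulerian multigraph containing $r$.

The vehicle follows any Euler tour of this multigraph, full on the arcs of the first flow and empty on the others. A node that ships goods ships exactly its initial surplus, so stocks stay nonnegative. The whole walk has length $2c(Z')+2c(Z'')+\|a'-a''\|$. □

We next specify where the goods should be stored between two such operations. A *rent-or-buy pair* $(y,z)$ consists of a real circulation $y$ and an integral circulation $z$ such that
$$z[S]\ge1\quad\text{or}\quad y[S]\ge d(S)\qquad\text{for every cut }S.$$
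For $M>0$, let $RB(M)$ be the minimum of $c(y)+Mc(z)$ over all such pairs. The choice $z=\sum_{\mu_s\ge M}y_s^*$ and $y=\sum_{\mu_s<M}\mu_sy_s^*$ gives

$$RB(M)\le\sum_{s=1}^k\min\{M,\mu_s\}\,c(y_s^*).\tag{2}$$

A *$K$-approximate plan* for $M$ is a tour $Z$ together with a vector $d'\ge0$ supported on $Z$, such that $d'(V)=d(V)$ and
$$\|d-d'\|+Mc(Z)\le K\cdot RB(M).$$
In this section we assume that such plans are available. The algorithm has three steps.

**Selection step** (the rule of [11]): Set $i(1)=1$. While $i(t)<k$, let $i(t+1)$ be the least $j$ with $i(t)<j<k$ that satisfies $\sigma_{j+1}\ge2\sigma_{i(t)}$ and $\delta_j\le\delta_{i(t)}/2$. If there is no such $j$, let $i(t+1)=k$. Denote the last index by $i(k')=k$.

**Planning step:** Let $d_0=d$, and let $Z_0$ be the tour of Fact 1 on $r$ and the nodes of positive demand. For $1\le t<k'$, let $(Z_t,d_t)$ be a $K$-approximate plan for $M_t=\sigma_{i(t+1)}/\delta_{i(t)}$. Let $Z_{k'}$ consist of $r$ alone, and let $d_{k'}$ place all goods at $r$.

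**Transport step:** For $t=1,\dots,k'$, a vehicle of type $i(t)$ changes the stock from $d_{t-1}$ to $d_t$, as in Lemma 1.

Every vehicle makes a closed walk and all goods end at $r$, so the solution is feasible.

**Lemma 2.** *The solution above costs at most $(1+3\rho+48K)\,OPT$.*

*Proof.* Let $R_t=\|d-d_t\|$, so that $R_0=0$ and $\|d_{t-1}-d_t\|\le R_{t-1}+R_t$. By Lemma 1 and the monotonicity of the $\sigma$'s and $\delta$'s, the cost is at most
$$\sum_{t=1}^{k'}\Big(3\sigma_{i(t)}\big(c(Z_{t-1})+c(Z_t)\big)+\delta_{i(t)}(R_{t-1}+R_t)\Big)
\le 3\sigma_1c(Z_0)+\delta_kR_{k'}+6\sum_{t=1}^{k'-1}\delta_{i(t)}\big(R_t+M_tc(Z_t)\big).$$
Fact 1 applied to $\sum_sy_s^*$ gives $\sigma_1c(Z_0)\le\rho\,OPT$. Inequality (1) applied to $\sum_s\mu_sy_s^*$ gives $\delta_kR_{k'}\le OPT$. By (2), the last term is at most
$$6K\sum_{s=1}^kOPT(s)\sum_{t=1}^{k'-1}\min\left\{\frac{\sigma_{i(t+1)}}{\sigma_s},\frac{\delta_{i(t)}}{\delta_s}\right\}.$$

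Following [11], we bound the inner sum by 8. For $t\le k'-2$ the rule ensures $\delta_{i(t+1)}\le\delta_{i(t)}/2$ and $\sigma_{i(t+2)}\ge2\sigma_{i(t)}$. Let $\tau$ be the largest index with $i(\tau)\le s$.

**a) Terms with $t<\tau$.** These are at most $\sigma_{i(t+1)}/\sigma_{i(\tau)}$, so they add up to at most $1+1+\frac12+\frac12+\dots=4$.

**b) Terms with $t>\tau$.** These are at most $\delta_{i(t)}/\delta_{i(\tau+1)}$, so they add up to at most 2.

**c) The term $t=\tau$, if $\tau<k'$.** It is at most 2 if $\delta_s>\delta_{i(\tau)}/2$. Otherwise $j=i(\tau+1)-1\ge s>i(\tau)$ satisfies the condition on $\delta_j$ but was not selected. Hence $\sigma_{i(\tau+1)}<2\sigma_{i(\tau)}\le2\sigma_s$, and the term is again at most 2. □

## 3 A Hub-Selection Rule

In this section $U$ is a finite set of *clients*, and $A\subseteq U\times U$ is an *$m$-regular digraph*: every client $u$ has a set $N^-(u)$ of $m$ in-neighbors and a set $N^+(u)$ of $m$ out-neighbors. Loops are allowed, and parallel arcs are not. The arcs have lengths $c\ge0$, with total $c(A)$, and we let $C=c(A)/m$.

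**Theorem 1.** *There is an absolute constant $K_2\geq 1$ for which one can compute, in deterministic polynomial time, a set $H\subseteq U$ and a circulation $y$ on $A$ such that $c(y)\le K_2C$ and, for every $S\subseteq U$:*

*(a) if $S\cap H=\emptyset$, then $y[S]\ge|S|$;*

*(b) if $S\cap H\ne\emptyset$, then $y[S]+K_2|S|\ge m$.*

Property (a) says that all clients can send one unit to the hubs $H$ simultaneously. Property (b) will pay for a tour through the hubs.

Let $\partial(S)$ be the number of arcs leaving $S$, divided by $m$. By regularity, equally many arcs enter $S$. Define
$$\ell(u)=\frac1m\Big(\sum_{v\in N^-(u)}c(v,u)+\sum_{v\in N^+(u)}c(u,v)\Big),\qquad\gamma(v)=\frac1m\sum_{u\in N^+(v)}\ell(u).$$
Then $\sum_v\gamma(v)=\sum_u\ell(u)=2C$. We filter the in-neighborhoods by setting
$$\mathrm{In}(u)=\{v\in N^-(u):\ell(u)\le4\gamma(v)\},\qquad \mathrm{Out}(u)=N^+(u).$$
Write $p_u(S)=|\mathrm{In}(u)\cap S|/m$ and $q_u(S)=|\mathrm{Out}(u)\cap S|/m$. For every $S\subseteq U$,

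$$\sum_{u\in S}p_u(S)\,q_u(S)\ge\tfrac34|S|-2\partial(S).\tag{3}$$

To see this, consider the $m^2|S|$ walks $v\to u\to v'$ that start in $S$. By Markov's inequality, at most a quarter of them have $v\notin\mathrm{In}(u)$. At most $m^2\partial(S)$ of them leave $S$ on the first arc, and at most as many leave it on the second. The number of remaining walks is $m^2$ times the left side of (3).

### 3.1 Choosing the Relays

A multiset $X$ of clients is *valid* for $T\subseteq U$ if

$$m\sum_{u\in X}p_u(S)\,q_u(S)\ge\tfrac12|S|-2\partial(S)\qquad\text{for all }S\subseteq T.\tag{4}$$

We do not require the members of $X$ to lie in $T$, so $X$ is then also valid for every subset of $T$. The *load* that $X$ puts on a client $v$ is
$$b_X(v)=|\{u\in X:v\in\mathrm{In}(u)\}|+|\{u\in X:v\in\mathrm{Out}(u)\}|,$$
counted with multiplicity. We first make the average load constant.

**Lemma 3.** *There is an absolute integer constant $K_0\ge1$ such that, for every nonempty $T\subseteq U$, one can compute in polynomial time a multiset $X$ that is valid for $T$ and has $b_X(T)\le K_0|T|$.*

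*Proof.* Let $B$ have one row for each $u\in T$, and three blocks of columns, each indexed by $T$:
$$B_u=\Big(\tfrac1m\mathbf 1_{\mathrm{In}(u)\cap T},\ \tfrac1m\mathbf 1_{\mathrm{Out}(u)\cap T},\ \tfrac1{|T|}\mathbf 1_T\Big).$$
Each block is nonnegative with row and column sums at most 1, so its spectral norm is at most 1. Hence $\|B\|_2^2\le3$. With $\kappa=\lceil|T|/m\rceil$ we also have $\|B\|_F^2\le2|T|/m+1\le3\kappa$. Fact 2 with $\epsilon=1/24$ gives weights $w_u$, of which $O(\kappa)$ are nonzero, with an error matrix of norm at most $1/4$.

For $S\subseteq T$, evaluate the error matrix on the pair of vectors $(\mathbf 1_S,0,0)$ and $(0,\mathbf 1_S,0)$. Together with (3), this gives
$$\sum_{u\in T}w_u\,p_u(S)q_u(S)\ge\sum_{u\in T}p_u(S)q_u(S)-\tfrac14|S|\ge\tfrac12|S|-2\partial(S).$$
Evaluating it on two copies of $(0,0,\mathbf 1_T)$ gives $\sum_uw_u\le\frac54|T|$.

Let $X$ contain $\lceil w_u/m\rceil$ copies of each $u\in T$. Then $X$ is valid for $T$, and $|X|=O(\kappa)$. Each member of $X$ contributes at most $2\min\{m,|T|\}$ to $b_X(T)$. The claim follows since $\kappa\min\{m,|T|\}\le2|T|$. □

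We need the load to be bounded at every client. To achieve this we split $U$ into regions, while keeping few arcs between regions. A *configuration* is a partition of $U$ into *regions*, with a multiset $X_R$ valid for $R$ for each region $R$. Given a configuration, let $b(v)=b_{X_R}(v)$, where $R$ is the region of $v$. Let $f(S)$ be the number of arcs that have both ends in $S$ and join different regions, divided by $m$. Set $\Lambda=16K_0$.

**Lemma 4.** *One can compute in polynomial time a configuration such that*

$$b(S)+\Lambda f(S)\le2K_0|S|+2\Lambda\,\partial(S)\qquad\text{for all }S\subseteq U.\tag{5}$$

*Proof.* Start with the single region $U$ and the multiset given by Lemma 3. The potential $\Phi=b(U)+\Lambda f(U)$ is always nonnegative, and initially it is at most $K_0|U|$.

The function $\partial$ is submodular and $f$ is supermodular. Thus the right side of (5) minus the left side is submodular, and we can find a violating set $T$ in polynomial time whenever one exists. Such a set is nonempty. Make $T$ a new region, with a fresh multiset from Lemma 3. Every old region $R$ shrinks to $R\setminus T$ and keeps its multiset, which remains valid. Empty regions are removed.

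Loads outside $T$ do not change, and the new load of $T$ is at most $K_0|T|$. Arcs inside $T$ no longer join different regions, and arcs with no end in $T$ keep their status. There are $2m\,\partial(T)$ arcs with exactly one end in $T$. In terms of the old $b$ and $f$, the potential therefore changes by at most
$$K_0|T|-b(T)-\Lambda f(T)+2\Lambda\,\partial(T)<-K_0|T|\le-K_0 .$$
So the process stops within $|U|$ iterations. □

Fix this configuration, and set
$$\eta=\frac1{8K_0},\qquad\Delta=34K_0 .$$
For each region $R$ and each distinct $u\in X_R$, we create a *relay* $j$. It has *center* $u_j=u$, *in-port* $P_j=\mathrm{In}(u)\cap R$, and *out-port* $Q_j=\mathrm{Out}(u)\cap R$. A set $S$ *captures* relay $j$ if
$$|P_j\cap S|\ge\eta m\quad\text{and}\quad|Q_j\cap S|\ge\eta m.$$
We discard the relays that are not captured by $U$.

**Lemma 5.** *Every client lies in at most $\Delta$ in-ports. If $S\subseteq U$ captures no relay, then $|S|\le24\,\partial(S)$.*

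*Proof.* Since $\partial(\{v\})\le1$, inequality (5) gives $b(v)\le2K_0+2\Lambda=\Delta$. This proves the first claim.

Suppose that $S$ captures no relay. Fix a region $R$, and let $S_R=S\cap R$. For each $u\in X_R$, one of $p_u(S_R)$ and $q_u(S_R)$ is below $\eta$, so their product is at most $\eta$ times their sum. By (4),
$$\tfrac12|S_R|-2\partial(S_R)\le\eta\, m\sum_{u\in X_R}\big(p_u(S_R)+q_u(S_R)\big)=\eta\,b(S_R).$$
Now sum over the regions. We have $\sum_R\partial(S_R)=\partial(S)+f(S)$ and $\eta\Lambda=2$, so (5) gives
$$\tfrac12|S|\le2\partial(S)+\eta\big(b(S)+\Lambda f(S)\big)\le6\,\partial(S)+\tfrac14|S| .$$
This proves the second claim. □

### 3.2 Balancing the Vehicles

We now route goods to the relays by a linear program. It has two flows $g,g'\in\mathbb R_{\ge0}^A$, which represent loaded and empty travel. For each relay $j$ it has a throughput $\lambda_j$, a flow $\alpha_j(v)\ge0$ on arc $(v,u_j)$ for each $v\in P_j$, and a flow $\beta_j(v)\ge0$ on arc $(u_j,v)$ for each $v\in Q_j$. We take $\alpha_j$ and $\beta_j$ to be zero outside the ports, and we write $\mathrm{net}_g(v)$ for the net outflow of $g$ at $v$. The program minimizes the total cost of all these flows subject to

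$$\mathrm{net}_{g+g'}(v)+\sum_j\big(\alpha_j(v)-\beta_j(v)\big)=0\qquad\text{for all }v,\tag{6}$$

$$\mathrm{net}_g(v)+\sum_j\alpha_j(v)\ge1\qquad\text{for all }v,\tag{7}$$

$$\alpha_j(P_j)=\beta_j(Q_j)=\lambda_j,\qquad\alpha_j(v),\,\beta_j(v)\le\frac{\lambda_j}{\eta m}\qquad\text{for all }j,v.\tag{8}$$

By (6) and (8), the sum of all the flows is a circulation on $A$.

**Lemma 6.** *The program is feasible, and its optimum is at most $K_1C$, where $K_1=288+800/\eta$.*

*Proof.* The constraints (8) define a polyhedral cone for each relay. We dualize (6) with free multipliers $\pi$, and (7) with multipliers $h\ge0$. The dual maximizes $h(U)$ under two families of constraints. First, for every arc $(v,v')\in A$,

$$c(v,v')+\pi(v)-\pi(v')\ge\max\{0,\ h(v)-h(v')\}.\tag{9}$$

Second, for every relay $j$, and all probability distributions $\alpha$ on $P_j$ and $\beta$ on $Q_j$ whose entries are at most $1/(\eta m)$,

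$$\sum_v\alpha(v)\big(c(v,u_j)+\pi(v)-h(v)\big)+\sum_v\beta(v)\big(c(u_j,v)-\pi(v)\big)\ge0.\tag{10}$$

The zero vector is dual feasible. By strong duality, it suffices to prove that every dual solution has $h(U)\le K_1C$.

**a) The multipliers vary little along arcs.** Since $A$ is regular, the differences $\pi(v')-\pi(v)$ sum to zero over $A$. By (9), their positive parts sum to at most $c(A)=mC$. The differences $h(v)-h(v')$ also sum to zero. Summing (9) over $A$ shows that their positive parts sum to at most $mC$ as well. Hence

$$\sum_{(v,v')\in A}|\pi(v)-\pi(v')|\le2mC,\qquad\sum_{(v,v')\in A}|h(v)-h(v')|\le2mC.\tag{11}$$

**b) Sets on which they are nearly constant.** For $\xi>0$ and $\zeta\in\mathbb R$, define
$$S=S_{\xi,\zeta}=\{v:\ \xi\le h(v)<2\xi,\ \ \zeta\le\pi(v)<\zeta+\xi/2\},\qquad S'=\{v\in S:\gamma(v)\le\eta\xi/8\}.$$
We claim that $S'$ captures no relay. Suppose that it captures $j$. The uniform distributions on $P_j\cap S'$ and $Q_j\cap S'$ are then admissible in (10). Pick any $v\in P_j\cap S'$. Since $v\in\mathrm{In}(u_j)$, the length terms in (10) contribute at most
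$$\ell(u_j)/\eta\le4\gamma(v)/\eta\le\xi/2 .$$
The terms in $\pi$ contribute less than $\xi/2$, and the terms in $h$ contribute at most $-\xi$. This contradicts (10).

Lemma 5 now gives $|S'|\le24\,\partial(S')$. Each client has $m$ entering arcs, so $\partial(S')\le\partial(S)+|S\setminus S'|$. Therefore

$$|S|\le24\,\partial(S)+25\,|S\setminus S'|.\tag{12}$$

**c) Integration.** We integrate (12) with respect to the measure $d\zeta\,d\xi/\xi$.

A client $v$ lies in $S$ exactly when $\xi\in(h(v)/2,h(v)]$ and $\zeta\in(\pi(v)-\xi/2,\pi(v)]$. This event has measure $h(v)/4$. So the integral of $|S|$ is $h(U)/4$.

If $v\in S\setminus S'$, then $\xi<8\gamma(v)/\eta$, so this event has measure at most $4\gamma(v)/\eta$. So the integral of $|S\setminus S'|$ is at most $8C/\eta$.

If an arc $(v,v')$ leaves $S$, then $v\in S$ and $v'$ fails one of the two conditions.

- If $v'$ fails the condition on $h$, then $\xi$ lies in a set of length at most $|h(v)-h(v')|$. This event has measure at most $|h(v)-h(v')|/2$.
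- If $v'$ fails the condition on $\pi$, then, for each $\xi\in(h(v)/2,h(v)]$, the value $\zeta$ lies in a set of length at most $|\pi(v)-\pi(v')|$. This event has measure at most $|\pi(v)-\pi(v')|\ln2$.

By (11), the integral of $\partial(S)$ is at most $3C$. Altogether $h(U)/4\le72C+200C/\eta$, as required. □

**Hub selection rule:** *Take an optimal solution of (6)–(8). Call relay $j$ heavy if $\lambda_j\ge\eta m/(2\Delta)$, and light otherwise. Let $H$ be the set of centers of the heavy relays.*

*Proof (of Theorem 1).* Let $y_0$ be the circulation formed by the optimal solution, so that $c(y_0)\le K_1C$. By (8) and Lemma 5, the light relays together take at most $\Delta\cdot\frac1{2\Delta}=\frac12$ from each client.

Suppose that $S\cap H=\emptyset$, and sum (7) over $S$. It follows that the flow of $g$ leaving $S$, plus the flow that heavy relays take from $S$, is at least $|S|/2$. The latter flow also leaves $S$, because the heavy centers lie outside. Thus $y_0[S]\ge|S|/2$.

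Suppose now that $S$ contains the center of a heavy relay $j$. If $|S|\le\eta m/2$, then $\alpha_j(S)\le\lambda_j/2$ by (8). The rest of $\alpha_j$ enters $S$, so $y_0[S]\ge\lambda_j/2\ge\eta m/(4\Delta)$. If instead $|S|>\eta m/2$, then $(2/\eta)|S|>m$.

The theorem follows with $y=(4\Delta/\eta)\,y_0$ and $K_2=4\Delta K_1/\eta$. □

## 4 From Hubs to Plans

We return to the BDBB instance and fix a rational $M>0$. Let $(y^*,z^*)$ be a pair that attains $RB(M)$. It is used only in the analysis.

Set $m=n$ and $\theta=M/m$, and let $L=\{r\}\cup\{v:d(v)\ge M\}$. Place $n_v=m$ clients at each $v\in L$, and $n_v=\lfloor d(v)/\theta\rfloor$ clients at every other node $v$. The resulting set $U$ has at most $n^2$ clients, and

$$\theta\, n_v\le d(v)\qquad\text{for all }v\ne r.\tag{13}$$

Clients inherit the distances between their locations. Let $A$ be an $m$-regular digraph on $U$ of minimum total length. Finding $A$ is a transportation problem with unit capacities. So it takes polynomial time, and the fractional relaxation has the same optimum.

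**Lemma 7.** *The value $C=c(A)/m$ satisfies $\theta C\le2RB(M)$.*

*Proof.* Give each client one unit of goods, and consider the circulation $\hat y=y^*/\theta+2mz^*$. We first show that a flow $g\le\hat y$ can move these goods to a stock $a$ in which every entry is either zero or at least $m$.

Contract the connected components of $z^*$, counting isolated nodes as components. Every cut $S$ of the contracted graph has $z^*[S]=0$. By (13), $y^*[S]/\theta$ is then at least the number of clients in $S$. Hence $y^*/\theta$ supports an acyclic flow in the contracted graph that sends all the goods to the component of $r$.

Decompose this flow into paths, and scan the components in topological order. If the paths that currently start in or reach a component carry at least $m$ units in total, truncate all of them there and call the component *final*. The component of $r$ is final, since it holds $m$ clients of its own. So every path ends in a final component.

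Now undo the contraction, and fix an Euler tour of each component. Less than $m$ flow crosses a component that is not final. We route it forward along the Euler tour, within capacity $mz^*$. A final component holds at least $m$ units. We list them in the order of the Euler tour, divide them into consecutive portions of size in $[m,2m)$, and move each portion forward to its last position. This fits within $2mz^*$. We have obtained $g$ and $a$.

The flow $\hat y-g$ moves the stock $a$ back, giving one unit to each client. Decompose both flows into paths and cycles. Let $\varphi_{uv}$ be the amount that goes from client $u$ to node $v$, and let $\psi_{vu'}$ be the amount that returns from $v$ to client $u'$. Define
$$W_{uu'}=\sum_{v:\,a(v)>0}\frac{\varphi_{uv}\,\psi_{vu'}}{a(v)} .$$
The matrix $W$ is doubly stochastic. Its entries are at most $1/m$, because $a(v)\ge m$, $\psi_{vu'}\le1$, and $\sum_v\varphi_{uv}=1$. By the triangle inequality, $\sum_{u,u'} W_{uu'}c(u,u')\le c(\hat y)$. Thus $mW$ is a fractional $m$-regular digraph, and
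$$\theta C\le\theta\,c(\hat y)=c(y^*)+2Mc(z^*)\le2RB(M).$$
□

**Theorem 2.** *There is an absolute constant $K$ such that, for every rational $M>0$, a $K$-approximate plan can be computed in deterministic polynomial time.*

*Proof.* Apply Theorem 1 to $A$. Map the resulting circulation to $V$ by identifying each client with its location, and multiply it by $\theta$. Call the result $\bar y$. By Lemma 7, $c(\bar y)\le2K_2RB(M)$. Let $\bar H$ consist of $L$ and the locations of the hubs, and let $Z$ be the tour on $\bar H$ given by Fact 1.

**a) Moving the goods.** Nodes of $L$ keep their goods. For every $S\subseteq V\setminus\bar H$, Theorem 1(a) gives $\bar y[S]\ge\theta\sum_{v\in S}n_v$. By the max-flow min-cut theorem, $\bar y$ supports a flow that sends $\theta n_v$ units from each $v\notin\bar H$ to the set $\bar H$. We compute such a flow.

Each $v\notin L$ also has a remainder $d(v)-\theta n_v<\theta$, which we assign to $r$. The remainders in a cut $S$ add up to at most
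$$\min\{M,d(S)\}\le(y^*+Mz^*)[S].$$
So $y^*+Mz^*$ supports a flow that brings all the remainders to $r$.

Let $d'$ be the stock after both moves. It is nonnegative and supported on $Z$. By (1) and the triangle inequality,
$$\|d-d'\|\le c(\bar y)+RB(M)\le(2K_2+1)\,RB(M).$$

**b) Paying for the tour.** Consider the circulation
$$x=z^*+\frac{\bar y+K_2\,y^*}{M}.$$
We claim that $x[S]\ge1$ for every cut $S$ that meets $\bar H$. This is clear if $z^*[S]\ge1$, so assume $y^*[S]\ge d(S)$. If $S$ meets $L$, then $y^*[S]\ge M$. Otherwise $S$ contains the location of a hub, and Theorem 1(b) and (13) give
$$\bar y[S]+K_2\,y^*[S]\ge\bar y[S]+K_2\,\theta\sum_{v\in S}n_v\ge\theta m=M.$$
This proves the claim. By Fact 1, $Mc(Z)\le\rho M c(x)\le3\rho K_2RB(M)$.

The theorem follows with $K=1+2K_2+3\rho K_2$. □

**Theorem 3.** *BDBB, with splittable demands and any number of vehicle types, has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant. The solution can be executed by at most one vehicle of each type. The vehicles make one closed walk from $r$ each, one after the other in increasing order of capacity.*

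*Proof.* Run the algorithm of Section 2 with the plans of Theorem 2. By Lemma 2 and the initial removal of dominated types, the ratio is at most $2(1+3\rho+48K)$. The capacities $\mu_i=\sigma_i/\delta_i$ increase with $i$, so the transport step has the stated form.

The algorithm computes fewer than $k$ plans, each on at most $n^2$ clients. The walks are output as arc multiplicities. Hence the running time is polynomial even when demands and capacities are written in binary. □

**Remark 1.** *Balance is needed for every type. With two types, of which the smaller need not form a circulation, the problem is as hard to approximate as set cover. It therefore has no constant approximation unless P = NP [7].*

To prove this, create a node for each element, a node for each set, and the sink. Add arcs of length 0 from $r$ to every other node, and from each element to the sets that contain it. Add an arc of length 1 from each set to $r$. Every element has demand 2. The small type has $\mu_1=\sigma_1=1$. The large type has $\sigma_2=2$ and can carry all the demand.

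A cover with $j$ sets gives a solution of cost $2j$: small vehicles bring the goods to these sets for free, and a large vehicle makes a round trip to each of them. Conversely, given any solution, choose the sets whose arc to $r$ is used by a large vehicle. Each of them accounts for a cost of at least 2. An element left uncovered sends its two units to $r$ in small vehicles, at cost 2, and we add one set for it. The size of the resulting cover is at most half the cost of the solution.
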